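\documentclass[11pt]{article}
\usepackage{palatino,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ML}{\mathcal{M}_p^+(L)}
\newcommand{\cU}{\mathcal{U}(\varepsilon_0,s)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of Posterior Concentration under the Graphical Horseshoe-like Prior}
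\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse precision matrices are often estimated with continuous shrinkage priors. The main theorem of Sagar, Banerjee, Datta and Bhadra states that the graphical horseshoe-like posterior concentrates at the Frobenius rate $\{(p+s)\log p/n\}^{1/2}$, for $n$ observations on a graph with $p$ nodes and $s$ edges. We give a direct proof from Taylor's formula, Markov's inequality and Fubini's theorem. It needs no sieve, entropy bound or general contraction theorem. The expected likelihood ratio on one likely event is bounded by a product over the entries of the matrix, which leaves a one-dimensional integral. The proof covers global scales $a^{1/2}<n^{-1/2}p^{-b_1}$ for every $b_1>1$, where the original argument needs $b_1>2$. We also show that the printed hypothesis on $a$ needs two qualifications. The conclusion can fail when $b_1<1$. When $b_1>1$, it holds over the whole parameter class if and only if $s\log(1/a)=O\{(p+s)\log p\}$. The same results hold for the graphical horseshoe.
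\end{abstract}

\noindent{\it Keywords:} Gaussian graphical models; global-local shrinkage; horseshoe; posterior contraction; precision matrix.

\section{Introduction}

The zeros of a Gaussian precision matrix describe a conditional independence graph, and in high dimensions this graph is usually taken to be sparse. The graphical horseshoe of \citet{li2019} and the graphical horseshoe-like prior of \citet{sagar2021} exploit sparsity without a search over graphs. Each gives the off-diagonal entries a density with a pole at zero and Cauchy-type tails. The main theoretical support for these priors is Theorem~4.6 of \citet{sagar2021}, according to which the posterior attains the convergence rate of the graphical lasso. The purpose of this note is to give a short and self-contained proof of that result. Our references to its statement and proof are to the arXiv version.

\subsection{Earlier Proofs and the Present Contribution}

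The established route is the general theorem of \citet{ghosal2000}, which rests on the existence of tests between Hellinger balls. \citet{banerjee2015} applied it to precision matrices under priors with an atom at zero. \citet{sagar2021} carried it over to continuous priors; see also the survey of \citet{banerjee2021}. Their proof computes two Kullback--Leibler moments and the prior mass of the resulting neighborhood. It then builds a sieve of nearly sparse matrices, bounds its entropy, and bounds its complement by a binomial tail inequality. It also controls the normalizing constant of the prior by Gershgorin's theorem, and converts Hellinger distance into Frobenius distance. The recent analysis of graphical horseshoe priors by \citet{ghosh2026}, in a larger model, likewise uses sieves, entropy and tests. Prior mass alone suffices when the likelihood is raised to a power below one \citep{bhattacharya2019}, and \citet{mai2024} studies the graphical horseshoe in that form. Those results concern a tempered posterior, and so do not give the theorem.

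Our proof keeps one prior mass estimate and needs none of the other steps. Several of its ingredients are known. The expansion of the log-determinant, combined with an entrywise bound on the sample covariance, comes from \citet{rothman2008}; \citet{sagar2021} use it for their point estimator. \citet{castillo2015} and \citet{atchade2017} analyze spike-and-slab posteriors on an event where the score is bounded. Bounding the denominator of the posterior from below and the numerator in expectation is standard \citep{ghosal2000}, and fractional powers appear in Bayesian asymptotics in \citet{walker2001} and \citet{zhang2006}.

What we add is the bound \eqref{eq:key} below. The expected likelihood ratio on the good event is at most one, and it is also at most a product over the entries. A weighted geometric mean of these two bounds is still a product, and with a suitable weight its prior integral is small enough. This one observation replaces the sieve, the entropy calculation and the tests.

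\section{Formulation of the Prior and the Posterior}

For a matrix $\bA$, we write $\|\bA\|_1$, $\|\bA\|_2$ and $\|\bA\|_\infty$ for the entrywise norms, so that $\|\bA\|_2$ is the Frobenius norm. Let $\ML$ be the convex set of symmetric $p\times p$ matrices with all eigenvalues in $[L^{-1},L]$. The data $\bX^{(n)}$ consist of independent vectors $\bX_1,\ldots,\bX_n$ with law $\mathcal{N}_p(\bm{0},\Sig_0)$. Put $\Om_0=\Sig_0^{-1}$ and $\bS=n^{-1}\sum_i\bX_i\bX_i^T$, and let $\PP_0$ and $\E_0$ refer to the law of the data.

The horseshoe-like density \citep{bhadra2021} with global parameter $a>0$ is
\[
\pi(\omega\mid a)=a^{-1/2}g(a^{-1/2}\omega),\qquad g(x)=\frac{1}{2\pi}\log(1+x^{-2}).
\]
The inequalities $y/(1+y)\le\log(1+y)\le y$ give
\begin{equation}\label{eq:g}
\frac{1}{16(1+x^2)}\le g(x)\le\frac{1}{2x^2},
\end{equation}
and we use nothing else about the density $g$.

Once its latent scales are integrated out, the prior in the theorem of \citet{sagar2021} has density proportional to $\prod_{i<j}\pi(\omega_{ij}\mid a)$ on $\ML$. Let $\mu$ be the law of a symmetric matrix whose entries $\omega_{ij}$, $i\le j$, are independent, uniform on $[0,L]$ for $i=j$ and with density $\pi(\cdot\mid a)$ for $i<j$. The prior is $\mu$ conditioned on $\ML$. Its normalizing constant cancels in Bayes' formula, which reads
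\begin{equation}\label{eq:bayes}
\Pi(B\mid\bX^{(n)})=\frac1D\int_{B\cap\ML}R\,d\mu,\qquad D=\int_{\ML}R\,d\mu.
\end{equation}
Here $R$ is the likelihood ratio, which satisfies $\E_0R(\Om)=1$ and is given by
\[
\log R(\Om)=\frac n2\left[\log\det\Om-\log\det\Om_0-\tr\{\bS(\Om-\Om_0)\}\right].
\]

\section{Theoretical Properties}

\subsection{Concentration of the Posterior}

The following conditions are Assumptions 4.1--4.5 of \citet{sagar2021}, with two of them merged. The quantities $p$, $s$, $a$ and $\Om_0$ may vary with $n$, while $L$, $\varepsilon_0$, $b$ and $b_1$ are fixed.

\begin{assumption}\label{a:prior}
The prior is supported on $\ML$, as in \eqref{eq:bayes}.
\end{assumption}

\begin{assumption}\label{a:dim}
We have $p=n^b$ with $b\in(0,1)$, and $\epsilon_n=\{(p+s)\log p/n\}^{1/2}$ tends to zero.
\end{assumption}

\begin{assumption}\label{a:truth}
We have $1\le\varepsilon_0<L$ and $\Om_0\in\cU$, the set of matrices in $\mathcal{M}_p^+(\varepsilon_0)$ with at most $s$ non-zero entries above the diagonal.
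\end{assumption}

\begin{assumption}\label{a:scale}
We have $a^{1/2}<n^{-1/2}p^{-b_1}$ with $b_1>0$.
\end{assumption}

The last assumption requires care. It does not say how large $b_1$ must be, although the lemma that bounds the normalizing constant in Supplementary Section S.3 of \citet{sagar2021} asks for $b_1>2$. It also allows $a$ to be arbitrarily small. Proposition~\ref{prop:sharp} shows that the statement is false if either point is left unrestricted. We therefore treat every $b_1>1$ and keep track of the dependence on $a$. The proof of the theorem is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:prior}--\ref{a:scale} hold with $b_1>1$, and put
\[
\eta=\min\Big(1,\frac{b_1-1}{2}\Big),\qquad M_0=\frac{32L^3}{(b\eta)^{1/2}},\qquad \bar\epsilon_n^{\,2}=\epsilon_n^2+\frac{s\log(1/a)}{n}.
\]
Then, for all large $n$,
\[
\sup_{\Om_0\in\cU}\E_0\,\Pi\big(\|\Om-\Om_0\|_2>M_0\bar\epsilon_n\mid\bX^{(n)}\big)\le 3p^{-2}.
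\]
In particular, if
\begin{equation}\label{eq:lower}
s\log(1/a)=O\{(p+s)\log p\},
\end{equation}
as happens whenever $a\ge n^{-C}$ for a constant $C$, then for a large enough constant $M$,
\begin{equation}\label{eq:target}
\E_0\,\Pi\big(\|\Om-\Om_0\|_2>M\epsilon_n\mid\bX^{(n)}\big)\to0.
\end{equation}
\end{theorem}

Display \eqref{eq:target} is the conclusion of Theorem 4.6 of \citet{sagar2021}. It concerns the ordinary posterior, and places no condition on the shape of the graph or on the smallest non-zero entry.

\subsection{Necessity of the Conditions on the Global Scale}

The next result shows that the restrictions on $a$ are not a cost of the shorter argument. It is proved in Appendix~\ref{app:sharp} and is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
In each of the following cases, Assumptions \ref{a:prior}--\ref{a:scale} hold, but the expectation in \eqref{eq:target} tends to one for every fixed $M$.
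\begin{enumerate}
\item[(a)] Take $b_1>1$, $1<\varepsilon_0<L$, and any sequences $p$, $s\le\binom p2$ and $a$ that satisfy Assumptions \ref{a:dim} and \ref{a:scale} but violate \eqref{eq:lower}. The assertion holds along a subsequence, for suitable $\Om_0\in\cU$.
\item[(b)] Take any $b,b_1\in(0,1)$, and choose $\beta\in(b_1,1)$ with $b(2-\beta)<1$. The assertion holds for $\Om_0=\bI_p$, $s=0$ and $a^{1/2}=n^{-1/2}p^{-\beta}$.
\end{enumerate}
\end{proposition}

For example, $s=1$ and $a=e^{-n}$ fall under (a), however large $b_1$ is. The original proof misses this case in its prior concentration step, where the prior density at a non-zero entry is treated as bounded below, although it is of order $a^{1/2}$. For linear regression, \citet[Theorem 3.1]{song2017} do impose a polynomial lower bound on the scale.

For $b_1>1$, Theorem~\ref{thm:main} thus gives \eqref{eq:target} for every sequence $a$ for which it is true over the class $\cU$. (If $\varepsilon_0=1$, the class contains only $\bI_p$, and the theorem applies with $s=0$.) Both results carry over to the horseshoe itself, as shown in Appendix~\ref{app:cor}.

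\begin{corollary}\label{cor:hs}
Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} hold for the graphical horseshoe prior with fixed global scale $a^{1/2}$, restricted to $\ML$.
\end{corollary}

\section{Concluding Remarks}

The rate of \citet{sagar2021} follows from the curvature of the likelihood and the two bounds \eqref{eq:g} on a univariate density. The critical exponent $b_1=1$ has a natural meaning. In units of the noise level $n^{-1/2}$, the global scale should be below $p/p^2$, which is the order of the proportion of non-zero entries when $s=O(p)$. This matches the tuning of the horseshoe for normal means in \citet{vanderpas2014}. We have not settled the boundary value $b_1=1$, which the original proof does not reach either. We also do not treat a hyperprior on $a$, or the separate theorem of \citet{sagar2021} on the MAP estimator.

\section*{Appendix}
\setcounter{section}{0}
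\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All statements are for $n$ beyond a threshold that does not depend on $\Om_0$. Write $\bU=(u_{ij})=n^{1/2}(\Om-\Om_0)$. Since $\varepsilon_0<L$, a Frobenius ball of fixed radius around $\Om_0$ lies in $\ML$. Hence $\|\bU\|_2^2=o(n)$ implies $\Om\in\ML$.

Call a pair $i<j$ \emph{null} if the corresponding entry of $\Om_0$ is zero. Put $\tau=(na)^{1/2}<p^{-b_1}$. For a null pair, \eqref{eq:g} gives $\mu(|u_{ij}|>y)\le\tau/y$, and so
\begin{equation}\label{eq:m}
m:=\int\min(|u_{ij}|,1)\,d\mu\le\int_0^1\min(1,\tau/y)\,dy=\tau\{1+\log(1/\tau)\}.
\end{equation}
Let $k=p+s+p^2m$. Because $b_1>1+\eta$, we have $m\le p^{-1-\eta}$ and $k\le2(p+s)=o(n)$.

\medskip
\noindent\textbf{(i) \underline{Expanding the likelihood.}}\\
Let $\Om\in\ML$ and $\bZ=(z_{ij})=n^{1/2}(\Sig_0-\bS)/2$. Taylor's formula for $\log\det$ along the segment from $\Om_0$ to $\Om$ gives
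\[
\log R(\Om)=\tr(\bZ\bU)-\tfrac14\tr(\bA^{-1}\bU\bA^{-1}\bU)
\]
for some $\bA$ on that segment. The eigenvalues of $\bA$ lie in $[L^{-1},L]$. Computing the last trace in an eigenbasis of $\bA$, we get
\begin{equation}\label{eq:taylor}
\tr(\bZ\bU)-\frac{L^2}{4}\|\bU\|_2^2\le\log R(\Om)\le\tr(\bZ\bU)-\frac{1}{4L^2}\|\bU\|_2^2.
\end{equation}

Put $\lambda=2L(\log p)^{1/2}$ and $\cE=\{\|\bZ\|_\infty\le\lambda\}$. To bound $\PP_0(\cE^c)$, take $\bU=\pm\lambda L^{-2}(\bm e_i\bm e_j^T+\bm e_j\bm e_i^T)$, where the $\bm e_i$ are the standard basis vectors. Then $\|\bU\|_2^2\le4\lambda^2/L^4=o(n)$. If $\pm z_{ij}>\lambda$, the left inequality in \eqref{eq:taylor} gives $R(\Om)>e^{\lambda^2/L^2}=p^4$. By Markov's inequality, this has probability at most $p^{-4}$. A union bound now gives
\begin{equation}\label{eq:event}
\PP_0(\cE^c)\le2p^{-2},\qquad\text{and on $\cE$,}\quad|\tr(\bZ\bU)|\le\lambda\|\bU\|_1\ \text{ for all }\bU.
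\end{equation}

\medskip
\noindent\textbf{(ii) \underline{Bounding the denominator.}}\\
We bound $\mu(|u_{ij}|\le1)$ from below for each kind of entry.
\begin{itemize}
\item On the diagonal, it equals $2/(Ln^{1/2})\ge1/n$.
\item For a non-null pair, it is at least $a^{1/2}/n$, since $\pi(\cdot\mid a)\ge a^{1/2}/(32L^2)$ on $[-L,L]$ by \eqref{eq:g}.
\item For a null pair, it is at least $1-m\ge e^{-2m}$.
\end{itemize}
By independence, the box $\{\|\bU\|_\infty\le1\}$ has mass at least $a^{s/2}n^{-(p+s)}e^{-p^2m}\ge a^{s/2}n^{-k}$.

Given this box, a null $|u_{ij}|$ has conditional mean at most $m$, because $m$ is a weighted average of that mean and $1$. So $\|\bU\|_1$ has conditional mean at most $p+2s+p^2m\le2k$. By Markov's inequality,
\begin{equation}\label{eq:G}
G=\{\|\bU\|_\infty\le1,\ \|\bU\|_1\le4k\}\quad\text{satisfies}\quad\mu(G)\ge\tfrac12a^{s/2}n^{-k}.
\end{equation}
On $G$ we have $\|\bU\|_2^2\le4k=o(n)$, so $G\subset\ML$. From \eqref{eq:taylor}, \eqref{eq:event} and $\lambda=o(\log n)$, it follows that on $\cE$,
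\[
D\ge\mu(G)\,e^{-(4\lambda+L^2)k}\ge a^{s/2}n^{-2k}.
\]
By \eqref{eq:bayes} and Fubini's theorem, every measurable set $B$ therefore satisfies
\begin{equation}\label{eq:fubini}
\E_0\,\Pi(B\mid\bX^{(n)})\le2p^{-2}+a^{-s/2}n^{2k}\int_{B\cap\ML}\E_0(R\,\one_{\cE})\,d\mu.
\end{equation}

\medskip
\noindent\textbf{(iii) \underline{Bounding the numerator.}}\\
For every real $u$,
\[
\lambda|u|-\frac{u^2}{8L^2}\le\min(\lambda|u|,\,2L^2\lambda^2)\le8L^4(\log p)\min(|u|,1).
\]
Sum this over the entries of $\bU$, and put $N=\sum_{i\le j}\min(|u_{ij}|,1)$. For $\Om\in\ML$, \eqref{eq:taylor} and \eqref{eq:event} show that on $\cE$,
\[
\log R(\Om)\le x:=16L^4N\log p-\frac{\|\bU\|_2^2}{8L^2}.
\]
The number $x$ does not depend on the data, and $\E_0R=1$. Hence $\E_0(R\,\one_{\cE})\le\min(1,e^x)\le e^{\theta x}$ for every $\theta\in[0,1]$. The choice $\theta=\eta/(16L^4)$ yields
\begin{equation}\label{eq:key}
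\E_0\{R(\Om)\one_{\cE}\}\le p^{\eta N}\exp\Big(-\frac{\eta\|\bU\|_2^2}{128L^6}\Big).
\end{equation}

The integral of $p^{\eta N}$ with respect to $\mu$ factorizes over the entries. A diagonal or non-null entry contributes at most $p$. A null entry contributes at most $1+p^\eta m\le1+1/p$, since $p^{\eta y}\le1+p^\eta y$ on $[0,1]$ by convexity. Thus
\[
\int p^{\eta N}d\mu\le p^{p+s}(1+1/p)^{p^2}\le p^{p+s}e^p\le\exp(2n\bar\epsilon_n^{\,2}).
\]

Finally, take $B=\{\|\Om-\Om_0\|_2>M_0\bar\epsilon_n\}$. On $B$, the exponential factor in \eqref{eq:key} is at most $\exp(-8n\bar\epsilon_n^{\,2}/b)$. Also $a^{-s/2}n^{2k}\le\exp(4n\bar\epsilon_n^{\,2}/b)$, because $k\le2(p+s)$ and $\log n=b^{-1}\log p$. So \eqref{eq:fubini} gives
\[
\E_0\,\Pi(B\mid\bX^{(n)})\le2p^{-2}+\exp\{(2-4/b)\,n\bar\epsilon_n^{\,2}\}\le3p^{-2}.
\]
Under \eqref{eq:lower} we have $\bar\epsilon_n=O(\epsilon_n)$, and \eqref{eq:target} follows. \qed

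\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In both cases we show that a ball around $\Om_0$ has prior mass much smaller than $D$. This is a standard way to obtain posterior lower bounds; see \citet{castillo2008} and, for shrinkage priors, \citet{bhattacharya2016}. We keep the notation of Appendix~\ref{app:main}.

\medskip
\noindent\textbf{(a) \underline{A scale that is too small.}}\\
Pass to a subsequence on which $s\log(1/a)/(n\epsilon_n^2)\to\infty$. Choose $T=T_n$ with
\[
n\epsilon_n^2=o(T),\qquad T=o(n),\qquad T=o\{s\log(1/a)\}.
\]
Let $\bH$ be symmetric with zero diagonal, with $s$ of its entries above the diagonal equal to $2(T/s)^{1/2}$ and the rest zero. Then $\|\bH\|_2^2=8T$ and $\|\bH\|_1=4(sT)^{1/2}$. Since $T=o(n)$ and $\varepsilon_0>1$, the matrix $\Om_0=\bI_p+n^{-1/2}\bH$ lies in $\cU$. Write $\bV=(v_{ij})=n^{1/2}(\Om-\bI_p)$, so that $\bU=\bV-\bH$.

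Apply \eqref{eq:G} with $(\bI_p,0)$ in place of $(\Om_0,s)$. This gives a subset of $\ML$ of mass at least $n^{-2p}/2\ge e^{-O(T)}$, on which $\|\bV\|_2^2\le\|\bV\|_1\le8p$. On that set,
\[
\|\bU\|_2^2\le16p+16T=O(T),\qquad\lambda\|\bU\|_1\le\lambda\{8p+4(sT)^{1/2}\}=O(T).
\]
Hence $D\ge e^{-O(T)}$ on $\cE$, by \eqref{eq:taylor} and \eqref{eq:event}.

Let $B=\{\|\bU\|_2^2\le T\}$. On $B$, at least half of the $s$ non-null pairs satisfy $|v_{ij}|>(T/s)^{1/2}\ge1$, because each pair that does not adds at least $2T/s$ to $\|\bU\|_2^2$. Since $\mu(|v_{ij}|>1)\le\tau<1$, a union bound over subsets of these pairs gives $\mu(B)\le2^s\tau^{s/2}\le e^{O(T)}a^{s/4}$. By \eqref{eq:bayes} and $\E_0R=1$,
\[
\E_0\,\Pi(B\mid\bX^{(n)})\le2p^{-2}+\exp\{O(T)-\tfrac14s\log(1/a)\}\to0.
\]
For each fixed $M$, the set $B$ eventually contains $\{\|\Om-\Om_0\|_2\le M\epsilon_n\}$.

\medskip
\noindent\textbf{(b) \underline{A scale that is too large.}}\\
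Here $\tau=p^{-\beta}$, so \eqref{eq:m} gives $m\to0$ and $k=O(p^{2-\beta}\log p)=o(n)$. Steps (i) and (ii) of Appendix~\ref{app:main} used nothing more about $m$ and $k$. Thus \eqref{eq:fubini} still holds, and for $B=\{\|\bU\|_2^2\le M^2p\log p\}$ it gives
\begin{equation}\label{eq:large}
\E_0\,\Pi(B\mid\bX^{(n)})\le2p^{-2}+\mu(B)\exp\{O(p^{2-\beta}\log^2p)\}.
\end{equation}
Let $y=(\log p)^{-3}$, which exceeds $\tau$ for large $n$. By \eqref{eq:g}, $g(x)\ge1/(32x^2)$ for $|x|\ge1$, so $\mu(|u_{ij}|>y)\ge\tau/(16y)$ for $i<j$. It follows that $\int\exp(-u_{ij}^2/y^2)\,d\mu\le1-\tau/(32y)$. Markov's inequality, applied to $\exp(-\sum_{i<j}u_{ij}^2/y^2)$, now yields
\[
\mu(B)\le\exp\Big\{M^2p\log^7p-\frac1{32}\binom p2p^{-\beta}\log^3p\Big\}.
\]
Since $\beta<1$, the right side of \eqref{eq:large} tends to zero. \qed

\section{Proof of Corollary~\ref{cor:hs}}\label{app:cor}

Theorem 1 of \citet{carvalho2010} states that the horseshoe density $g$ with unit scale satisfies
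\[
\frac K2\log\Big(1+\frac4{x^2}\Big)<g(x)<K\log\Big(1+\frac2{x^2}\Big),\qquad x\ne0,
\]
where $K=(2\pi^3)^{-1/2}$. Since $1/8<K<1/4$, this implies \eqref{eq:g}, and both proofs apply unchanged. \qed

\begin{thebibliography}{99}

\bibitem[Atchad\'e(2017)]{atchade2017}
Atchad\'e, Y.~F. (2017). On the contraction properties of some high-dimensional quasi-posterior distributions. \emph{Annals of Statistics}, 45:2248--2273.

\bibitem[Banerjee et~al.(2021)]{banerjee2021}
Banerjee, S., Castillo, I., and Ghosal, S. (2021). Bayesian inference in high-dimensional models. arXiv:2101.04491.

\bibitem[Banerjee and Ghosal(2015)]{banerjee2015}
Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. \emph{Journal of Multivariate Analysis}, 136:147--162.

\bibitem[Bhadra et~al.(2021)]{bhadra2021}
Bhadra, A., Datta, J., Polson, N.~G., and Willard, B.~T. (2021). The horseshoe-like regularization for feature subset selection. \emph{Sankhy\=a B}, 83:185--214.

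\bibitem[Bhattacharya et~al.(2016)]{bhattacharya2016}
Bhattacharya, A., Dunson, D.~B., Pati, D., and Pillai, N.~S. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Annals of Statistics}, 47:39--66.

\bibitem[Carvalho et~al.(2010)]{carvalho2010}
Carvalho, C.~M., Polson, N.~G., and Scott, J.~G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480.

\bibitem[Castillo(2008)]{castillo2008}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2:1281--1299.

\bibitem[Castillo et~al.(2015)]{castillo2015}
Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43:1986--2018.

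\bibitem[Ghosal et~al.(2000)]{ghosal2000}
Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531.

\bibitem[Ghosh and Deshpande(2026)]{ghosh2026}
Ghosh, S. and Deshpande, S.~K. (2026). Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114.

\bibitem[Li et~al.(2019)]{li2019}
Li, Y., Craig, B.~A., and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. \emph{Journal of Computational and Graphical Statistics}, 28:747--757.

\bibitem[Mai(2024)]{mai2024}
Mai, T.~T. (2024). Concentration of a sparse Bayesian model with horseshoe prior in estimating high-dimensional precision matrix. \emph{Stat}, 13.

\bibitem[Rothman et~al.(2008)]{rothman2008}
Rothman, A.~J., Bickel, P.~J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics}, 2:494--515.

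\bibitem[Sagar et~al.(2021)]{sagar2021}
Sagar, K., Banerjee, S., Datta, J., and Bhadra, A. (2021). Precision matrix estimation under the horseshoe-like prior--penalty dual. arXiv:2104.10750. A revised version appeared in \emph{Electronic Journal of Statistics}, 18:1--46 (2024).

\bibitem[Song and Liang(2017)]{song2017}
Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

\bibitem[van der Pas et~al.(2014)]{vanderpas2014}
van der Pas, S.~L., Kleijn, B.~J.~K., and van der Vaart, A.~W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electronic Journal of Statistics}, 8:2585--2618.

\bibitem[Walker and Hjort(2001)]{walker2001}
Walker, S. and Hjort, N.~L. (2001). On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63:811--821.

\bibitem[Zhang(2006)]{zhang2006}
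Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210.

\end{thebibliography}

\end{document}
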